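# Minimax density estimation for functional data from noisy discrete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent curves have a bounded Lipschitz density with respect to Wiener measure. Each curve is measured $k$ times, with Gaussian errors of known variance $\sigma^2\le1$. The statistician chooses the times independently of the curves, and may randomize or repeat them. We show that the minimax risk, at the origin or uniformly over a Besov ball, has exact order
$$k^{-1/2}+(\log n)^{-1/2}\log^2\big(e+\sigma k^{-1/2}\log n\big).$$
A signed delta sequence attains this rate. For fixed $\sigma>0$, no nonnegative delta sequence does better than $k^{-1/4}$.

*Key words and phrases.* Density estimation, functional data, delta sequences, Wiener measure, measurement error, minimax lower bound.

## 1 Introduction

A density for functional data is a Radon–Nikodym derivative with respect to a reference measure on a function space, usually Wiener measure. Kernel estimators of such densities were studied by Dabo-Niang (2004) and Dabo-Niang, Ferraty and Vieu (2006). Prakasa Rao (2010) extended them to nonnegative delta sequences and obtained a uniform rate for Lipschitz densities. On Wiener space his bound is at best $(\log n)^{-1/2}$, since a ball of small radius $r$ has measure at most $e^{-c/r^2}$. Logarithmic rates are also known to be unavoidable in functional regression [cf. Mas (2012)]. Delaigle and Meister (2021) obtained polynomial rates for a much smoother class of Wiener densities. These results assume that entire curves are recorded, and Prakasa Rao (2010) remarks that sparse or gridded data would need different methods.

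We determine how far that assumption can be relaxed for bounded Lipschitz Wiener densities. With $k$ measurements per curve, Gaussian errors of known variance $\sigma^2\le1$, and the best design chosen independently of the curves, the minimax risk has order
$$R_{n,k,\sigma}=\frac1{\sqrt k}+\frac{\log^2\big(e+\sigma\log n/\sqrt k\,\big)}{\sqrt{\log n}},\tag{1.1}$$
uniformly in $n$, $k$ and $\sigma$. The rate for complete curves is therefore attained exactly when $k$ is at least of order $\log n+\sigma^2(\log n)^2$. For $\sigma=1$ and any fixed $\epsilon>0$, formula (1.1) gives three regimes.

| Measurements per curve | Minimax rate |
|---|---|
| $k\le\log n/(\log\log n)^4$ | $k^{-1/2}$ |
| $\log n/(\log\log n)^4\le k\le(\log n)^{2-\epsilon}$ | $(\log\log n)^2(\log n)^{-1/2}$ |
| $k\ge(\log n)^2$ | $(\log n)^{-1/2}$ |

In the middle regime, the number of measurements can almost be squared without improving the rate. We also show that, for fixed $\sigma>0$, nonnegative delta sequences cannot beat $k^{-1/4}$, however large $n$ is.

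Sparse-to-dense transitions are known for the mean [Cai and Yuan (2011)] and for covariances and principal components [Yan and Yao (2026)]. These targets involve one or two time points at a time, whereas a density involves all of them. Föllmer, Wu and Yor (2000) showed that the $k$-dimensional marginals do not characterize Wiener measure, so some error must persist as $n\to\infty$. The closest statistical analogues we know are one-dimensional: Gaussian deconvolution [Carroll and Hall (1988), Wu and Yang (2020)] and binomial mixtures [Vinayak et al. (2019)]. We know of no earlier minimax rate for a Wiener density from discrete observations.

Several of our tools are borrowed. Unbiased estimation of polynomials, and the dual method of matching moments, go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Kernels formed by squaring a function of small energy appear in Yudin (1976). The lower bound $k^{-1/2}$ is in the spirit of Linial and Nisan (1990).

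The main difficulty is the factor $\log^2$ in (1.1). Suppose that noise hides $Q$ dyadic scales of the curve. In the supremum norm their errors add up, so accuracy $r$ requires accuracy $r/Q$ at each scale. This takes polynomials of degree $Q^2/r^2$ per scale, and each degree multiplies the variance by $e^{cQ}$. The resulting balance is $\log n\asymp Q^4/r^2$. An inequality for midranges, (2.9) below, lets us prove that no estimator avoids this cost.

## 2 Preliminaries

Let $E=C_0[0,1]$, with the supremum norm $\|\cdot\|$ and Wiener measure $\mu$. For $D=1,2,4,\dots$, *level* $D$ consists of the dyadic intervals $v=[a,b]$ of length $1/D$. Put
$$\xi_v(y)=\sqrt D\,\{2y((a+b)/2)-y(a)-y(b)\},$$
and let $e_v$ be the tent function on $v$ of height $1/(2\sqrt D)$. Level 1 has one extra index, with $\xi_v(y)=y(1)$ and $e_v(t)=t$. Then $y=\sum_v\xi_v(y)e_v$, and under $\mu$ the $\xi_v$ are independent standard normal variables.

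Fix $A,K>0$ and define
$$\mathcal C=\Big\{x\in E:\sum_{v\in\text{level }D}|\xi_v(x)|^{10}\le A^{10}D\ \text{ for all }D\Big\}.$$
This compact set is a ball of the Besov space $B^{1/2}_{10,\infty}$ [cf. Ciesielski, Kerkyacharian and Roynette (1993)]. By the law of large numbers, $\mu(\mathcal C)\to1$ as $A\to\infty$. Positive constants $c,C,\dots$ depend only on $A$ and $K$. We assume the following.

**(A1)** The curves $X_1,\dots,X_n$, $n\ge2$, are independent, with a common $\mu$-density $f$ in
$$\mathcal F=\Big\{f:\ 0\le f\le2,\ \int f\,d\mu=1,\ |f(x)-f(y)|\le K\|x-y\|\text{ for all }x,y\in E\Big\}.$$

**(A2)** For $i\le n$ and $a\le k$ we observe $t_{ia}\in[0,1]$ and $Y_{ia}=X_i(t_{ia})+\sigma\varepsilon_{ia}$. The $\varepsilon_{ia}$ are independent standard normal variables, independent of the curves, and $\sigma\in[0,1]$ is known. The *design* $(t_{ia})$ may be random and may repeat times. It is independent of the curves and errors, and its law does not depend on $f$.

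**Definition.** A *delta estimator* has the form
$$f_n(x)=\frac1n\sum_{i=1}^n\delta(x,t_i,Y_i),$$
where $t_i=(t_{ia})_a$, $Y_i=(Y_{ia})_a$, and $\delta$ may depend on $n,k,\sigma$. It is *nonnegative* if $\delta\ge0$.

Let $\gamma$ denote standard Gaussian measure in any finite dimension, and $h_\beta$ its orthonormal Hermite polynomials. If $\eta,\varepsilon$ are independent standard normal variables and $U=(\eta+s\varepsilon)/\sqrt{1+s^2}$, then
$$\mathbb E[h_b(U)\mid\eta]=(1+s^2)^{-b/2}h_b(\eta),\qquad \mathbb E[h_b(\eta)\mid U]=(1+s^2)^{-b/2}h_b(U).\tag{2.1}$$
We also use Mehler's formula, and Nelson's inequality $\|\varphi\|_4\le3^{d/2}\|\varphi\|_2$ for polynomials of degree at most $d$ under $\gamma$ [cf. Janson (1997)].

**Theorem 1.** *Under (A1) and (A2), for all $n,k,\sigma$ there are a design with i.i.d. rows $t_i$ and a delta estimator such that*
$$\sup_{f\in\mathcal F}\mathbb E_f\sup_{x\in\mathcal C}|f_n(x)-f(x)|\le CR_{n,k,\sigma}.$$

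**Proof.** Let $N,B$ be powers of two with $\sqrt N\le B\le N$ and $N$ large, and put $Q=1+\log_2(N/B)$. We first show that, if $k\ge C_1(N+\sigma^2B^2)$, there is one design for which every $x\in\mathcal C$ admits a single-curve statistic $\delta(x)$ with
$$|\mathbb E_f\delta(x)-f(x)|\le CN^{-1/2},\qquad \mathbb E_f\delta(x)^2\le e^{CNQ^4}.\tag{2.2}$$

*Step 1: parameters.* We use the levels $D\le N^2$. To each index $v$ we assign a noise variance, a width and a weight.

| Level of $v$ | $s_v^2$ | $\alpha_v^2$ | $w_v$ |
|---|---|---|---|
| low: $D\le B$ | $(D/B)^{3/2}$ | $\sqrt{DB}/(NQ^2)$ | $1$ |
| middle: $B<D\le N$ | $(D/B)^3$ | $D/(NQ^2)$ | $Q$ |
| high: $D=2^jN$, $j\ge1$ | $(D/B)^3$ | $2^{j/2}$ | $jQ^4$ |

Fix $x\in\mathcal C$. Put $z_v=\xi_v(x)$, except that $z_v=0$ if $v$ is high and $|\xi_v(x)|\le\alpha_v$. Then $\sum z_v^2\le2A^2D$ on every level. On a high level we also have
$$\sum z_v^2\le2^{-2j}A^{10}D=A^{10}N2^{-j}.$$

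For low $v$ put $m_v=z_v$ and $\tau_v^2=2s_v^2/(1+2s_v^2)$. For the other $v$ put $m_v=0$ and $\tau_v=1$. Define
$$\eta_v=(\xi_v-m_v)/\tau_v,\qquad\zeta_v=(z_v-m_v)/\tau_v.$$
Let $\mu'$ be the law on $E$ under which the $\eta_v$, and the $\xi_v$ of levels above $N^2$, are independent standard normal variables. The table gives
$$1+s_v^2/\tau_v^2\le e^{3w_v},\qquad\sum_{D\le N^2}D^{-1/2}\tau_D\alpha_D\le CN^{-1/2},\tag{2.3}$$
where $\tau_D,\alpha_D$ are the values on level $D$.

*Step 2: a localized polynomial.* Let $\chi(u)=\min\{1,(2-2|u|)_+\}$. Put $\psi(\eta)=\prod_v\psi_v(\eta_v)$, where $\psi_v$ is the multiple of $e^{\zeta_vu/2}\chi((u-\zeta_v)/\alpha_v)$ with unit norm in $L^2(\gamma)$. Since $\gamma[\alpha/2,\alpha]\le e^{-\alpha^2/8}\gamma[0,\alpha/2]$, we have
$$\int(\psi_v')^2d\gamma\le\zeta_v^2/2+8\alpha_v^{-2}e^{-\alpha_v^2/8}.$$
Define $\mathcal Nh_\beta=(w\cdot\beta)h_\beta$, so that $\langle\psi,\mathcal N\psi\rangle=\sum_vw_v\int(\psi_v')^2d\gamma$.

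The low levels contribute at most $C\sum_{D\le B}NQ^2(D/B)^{1/2}$. Each of the $Q-1$ middle levels contributes at most $CNQ^3$. The high levels contribute at most
$$CNQ^4\sum_{j\ge1}j\big(2^{-j}+2^je^{-2^{j/2}/8}\big).$$
Hence $\langle\psi,\mathcal N\psi\rangle\le\Lambda:=C_2NQ^4$, with $C_2\ge1$ independent of $x$.

Let $\lambda=(\log N)/\Lambda$ and $P=e^{-\lambda\mathcal N}$. Let $\varphi$ be the projection of $P\psi$ on the span of the $h_\beta$ with $w\cdot\beta\le3\Lambda$. By Jensen's inequality and the definition of $\varphi$,
$$\|P\psi\|_2\ge N^{-1},\qquad\|P\psi-\varphi\|_2\le N^{-3}.$$

By Mehler's formula, $P$ is the symmetric Markov operator that moves $\eta_v$ to
$$e^{-\lambda w_v}\eta_v+(1-e^{-2\lambda w_v})^{1/2}\varepsilon_v.$$
We have $\lambda w_v\le2(\log N)^2/N$, $|\zeta_v|\le AN^{1/5}$ and $\alpha_v\ge N^{-3/8}/Q$. So, for large $N$ and a starting point in the support of $\psi$, the deterministic part of the move is at most $\alpha_v/2$. The random part exceeds $\alpha_v/2$ with probability at most $2\exp(-cN^{1/4}/\log^4N)$.

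Let $\Gamma=\{\eta:|\eta_v-\zeta_v|\le2\alpha_v\text{ for all }v\}$. A union bound over the $2N^2$ coordinates gives
$$\int_{\Gamma^c}(P\psi)^2d\gamma\le\int_{\Gamma^c}P(\psi^2)\,d\gamma=\int\psi^2\,P1_{\Gamma^c}\,d\gamma\le N^{-6}.$$
Thus $p=\varphi^2/\|\varphi\|_2^2$ is a probability density with $\int_{\Gamma^c}p\,d\gamma\le16N^{-4}$. Its expansion $p=\sum c_\beta h_\beta$ involves only indices with $w\cdot\beta\le6\Lambda$, and Nelson's inequality gives $\sum c_\beta^2\le9^{3\Lambda}$.

On $\Gamma$ we have $|\xi_v-\xi_v(x)|\le3\tau_v\alpha_v$. The levels above $N^2$ contribute at most $CN^{-4/5}$ to the norm of $x$. Under $p\,d\mu'$ they remain standard normal and independent of $\eta$, and contribute at most $C\sqrt{\log N}/N$ in mean. By (2.3) and (A1),
$$\Big|\int fp\,d\mu'-f(x)\Big|\le CN^{-1/2}.\tag{2.4}$$

*Step 3: the design.* Measure each of the at most three times defining $\xi_v$ exactly $1+\lfloor6\sigma^2D/s_v^2\rfloor$ times. After adding simulated noise if necessary, we obtain a *copy* $\xi_v+s_v\varepsilon_v$. Different copies use different measurements, so their errors are independent.

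Let $\mathcal S$ be the family of sets $S$ of high indices with $\sum_{v\in S}j(v)\le6C_2N$, where $v$ has level $2^{j(v)}N$. Then
$$|\mathcal S|\le4^{6C_2N}\prod_{j\ge1}(1+4^{-j})^{2^jN}\le e^{CN}.$$
For each curve, draw $S$ uniformly from $\mathcal S$. Take two copies $V_v,V_v'$ of every low coefficient, and one copy $V_v$ of every middle coefficient and every coefficient in $S$.

The ratio $D^2/s_v^2$ equals $B^2(D/B)^{1/2}$ on low levels and $B^3/D$ on middle levels. On high levels $D/s_v^2\le B^2/N$, and $|S|\le6C_2N$. So the design uses at most $C_1(N+\sigma^2B^2)$ measurements. It does not depend on $x$.

*Step 4: the statistic.* Put
$$\kappa=\prod_{v\text{ low}}\exp\Big\{-\frac{(V_v'-(1+2s_v^2)z_v)^2}{2s_v^2}\Big\}\le1.$$
Gaussian integration gives $\mathbb E[\kappa\mid X]=Z\,(d\mu'/d\mu)(X)$, where
$$Z=\prod_{v\text{ low}}2^{-1/2}\tau_ve^{-(1+2s_v^2)z_v^2/2}\ge e^{-CB}.$$
Let $U_v=(V_v-m_v)/(\tau_v^2+s_v^2)^{1/2}$ and define
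$$\hat p=|\mathcal S|\sum_{\beta}c_\beta\prod_v(1+s_v^2/\tau_v^2)^{\beta_v/2}h_{\beta_v}(U_v),\qquad\delta(x)=\kappa\hat p/Z.$$
The sum runs over those $\beta$ whose set of nonzero high coordinates is exactly $S$. For every $\beta$ with $c_\beta\ne0$ this set belongs to $\mathcal S$. Hence (2.1) gives $\mathbb E[\hat p\mid X]=p$.

Since $\kappa$ and $\hat p$ are independent given $X$, we have $\mathbb E_f\delta(x)=\int fp\,d\mu'$. Under $\mu'$ the $U_v$ are independent standard normal variables. Using $f\le2$, $\kappa^2\le\kappa$ and (2.3), we get
$$\mathbb E_f\delta(x)^2\le\frac2Z\,\mathbb E_{\mu'}\hat p^{\,2}\le\frac2Z\,|\mathcal S|\,e^{18\Lambda}9^{3\Lambda}.$$
Together with (2.4), this proves (2.2). Averaging over the auxiliary randomization given $(t_i,Y_i)$ preserves both bounds.

*Step 5: uniformity.* We use a standard covering argument [cf. Birman and Solomjak (1967)]. Round each $\xi_v(x)$ toward zero to an integer multiple $l_v$ of $(D/N)^{3/4}$ if $D\le N$, and of $(D/N)^{1/4}$ if $D>N$. The resulting curve $x^*$ lies in $\mathcal C$, and $\|x-x^*\|\le CN^{-1/2}$.

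Put $b_v=1$ if $D\le N$, and $b_v=j$ if $D=2^jN$ with $j\ge1$. On levels $D\le N$ we have $\sum|l_v|\le2AN(D/N)^{1/4}$. On the other levels $\sum|l_v|\le\sum|l_v|^{10}\le A^{10}N2^{-3j/2}$. Hence $\sum_vb_v|l_v|\le CN$, and the number of possible $x^*$ is at most
$$e^{CN}\prod_v\sum_{l\in\mathbb Z}e^{-b_v|l|}\le e^{C'N}.$$
Let $f_n(x)$ be the average of $\delta(x^*)$ over the $n$ curves. Bounding a maximum by the square root of the sum of squares, we obtain
$$\mathbb E_f\sup_{x\in\mathcal C}|f_n(x)-f(x)|\le CN^{-1/2}+n^{-1/2}e^{C_3NQ^4}.\tag{2.5}$$

Finally, put $L=\log n$ and $J=\log(e+\sigma L/\sqrt k)$. Let $N$ be the largest power of two not exceeding $c\min(k,L/J^4)$. Let $B$ be the largest power of two not exceeding $\min\{N,\sqrt{k/(2C_1)}/\sigma\}$, with $1/0=\infty$. For small $c$ we have
$$k\ge C_1(N+\sigma^2B^2),\qquad B\ge\sqrt N,\qquad Q\le3J,\qquad C_3NQ^4\le L/4.$$
So (2.5) is at most $CR_{n,k,\sigma}$. If $\min(k,L/J^4)$ is too small for this construction, then $R_{n,k,\sigma}\ge c$ and $f_n\equiv1$ suffices. ∎

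**Theorem 2.** *Under (A1) and (A2), for every design and every estimator $\hat f$,*
$$\sup_{f\in\mathcal F}\mathbb E_f|\hat f(0)-f(0)|\ge cR_{n,k,\sigma}.$$

**Proof.** *Step 1: two hypotheses.* Let $0<r\le C$. Suppose that $G:E\to\mathbb R$ has Lipschitz constant at most $C/r$ and satisfies
$$|G|\le C,\qquad G(0)\ge\tfrac12,\qquad\int G\,d\mu=0,\qquad\big\|\mathbb E_\mu[G(X)\mid Y]\big\|_2^2\le\frac1n,\tag{2.6}$$
where $Y$ denotes the measurements of $X$ at any fixed row of times that the design can produce.

For small $c$, both $1$ and $1+crG$ belong to $\mathcal F$. Given the design, the $\chi^2$ divergence between the two laws of the data is at most $(1+1/(4n))^n-1<1$. Their total variation distance is therefore at most $1/2$, and Le Cam's two-point inequality bounds the risk below by $c'r$.

*Step 2: the bound $k^{-1/2}+(\log n)^{-1/2}$.* Let $m=\min(k,\lceil\log n\rceil)$, and choose a level $D\in[2m,4m)$. With $v$ ranging over this level, put
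$$g=\big(1-16\max_v|\xi_v|\big)_+.$$
Let $E_v$ integrate out $\xi_v$, and define
$$G=\sum_{|S|>D/2}\ \prod_{v\in S}(1-E_v)\prod_{v\notin S}E_v\ g.$$
The sum over all subsets $S$ equals $g$. Since $\gamma[-\frac1{16},\frac1{16}]\le\frac1{16}$, the term indexed by $S$ is bounded by $2^{|S|}16^{-(D-|S|)}$. Its Lipschitz constant in the maximum norm of the coefficients is at most 16 times this bound. The bounds for $|S|\le D/2$ sum to at most $2^D8^{-D/2}\le1/2$. Thus $|G|\le3/2$, $G(0)\ge1/2$, and $G$ is $96\sqrt D$-Lipschitz on $E$. Clearly $\int G\,d\mu=0$.

If $m=k$, the observation times meet the interiors of at most $D/2$ intervals. Every term of $G$ is then centered in a coefficient on which $Y$ does not depend, so $\mathbb E_\mu[G\mid Y]=0$. Otherwise, since $G$ is an orthogonal projection of $g$, we have $\|G\|_2^2\le16^{-D}\le1/n$. In both cases (2.6) holds with $r=D^{-1/2}$.

Put $L=\log n$ and $\Theta=\sigma L/\sqrt k\le L$. It remains to prove the lower bound $c(\log\Theta)^2/\sqrt L$ when $\Theta$ exceeds a large constant.

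*Step 3: an operator that matches moments.* For each integer $d\ge1$ there is a kernel $T(u,u')$ on $\mathbb R^2$ such that, with an absolute constant $C_0\ge1$,
$$|T(u,u')|\le C_0\sqrt d,\qquad\int|T(u,u')|\,du'\le C_0,\tag{2.7}$$
and, for all bounded $g$ and all polynomials $p$ of degree at most $d$,
$$\int(g-Tg)\,p\,d\gamma=0.\tag{2.8}$$
This is Freud's de la Vallée Poussin operator [cf. Mhaskar (1996)]. We include the short proof.

Let $\phi_b$ be the orthonormal Hermite functions in $L^2(du)$, so that $\phi_b(u)e^{u^2/2}$ is a polynomial of degree $b$. Set
$$a_b=\min\{1,(2-b/d)_+\},\qquad T(u,u')=\sum_ba_b\phi_b(u)\phi_b(u').$$
The kernel is symmetric and fixes $p(u)e^{-u^2/2}$, which gives (2.8). Mehler's formula yields $\sum_b\theta^b\phi_b(u)^2\le(\pi(1-\theta^2))^{-1/2}$. Taking $\theta=1-1/(4d)$, we get $\sum_{b\le2d}\phi_b(u)^2\le C\sqrt d$, and hence the first bound in (2.7). The three-term recurrence gives
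$$(u-u')T(u,u')=\sum_b\sqrt{\tfrac{b+1}2}\,(a_b-a_{b+1})\{\phi_{b+1}(u)\phi_b(u')-\phi_b(u)\phi_{b+1}(u')\}.$$
Therefore $\int\{1+d(u-u')^2\}T(u,u')^2du'\le C\sqrt d$. The second bound follows by the Cauchy–Schwarz inequality.

*Step 4: midranges.* Let $Q=\lfloor\frac14\log_8\Theta\rfloor$, and let $N$ be the power of two in $[8L/Q^2,16L/Q^2)$. Put $B=N/8^{Q-1}$. For large $\Theta$,
$$B\ge L\Theta^{-1/2}\ge\sqrt L.$$
We call the $Q$ levels $B,8B,\dots,N$ *active*.

Divide an interval $v$ into eight equal closed parts $v_1,\dots,v_8$, from left to right. For a curve $y$, write $\operatorname{mid}=(\max y+\min y)/2$ and $\operatorname{osc}=\max y-\min y$ on an interval. Put
$$M_v(y)=\operatorname{mid}(v_4)-\operatorname{mid}(v_1).$$
Comparing the maximum on each of $v_1,v_4$ with the minimum on the other gives
$$\operatorname{osc}(v)\ge\tfrac12\{\operatorname{osc}(v_1)+\operatorname{osc}(v_4)\}+|M_v|.$$
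Use this inequality twice, and $\operatorname{osc}(v)\ge\operatorname{osc}(v_i)$ once for each of the other six parts. We obtain
$$\operatorname{osc}(v)\ge\frac18\sum_{i=1}^8\operatorname{osc}(v_i)+\frac14|M_v|.$$
Averaging over each active level and telescoping yields
$$\sum_{D\text{ active}}\frac1D\sum_{v\in\text{level }D}|M_v(y)|\le8\|y\|.\tag{2.9}$$

Among the coefficients of its own level, $M_v$ depends only on $\xi_v$. The tent $e_v$ is at least three quarters of its height on $v_4$, and at most one quarter on $v_1$. So $M_v$ increases with $\xi_v$ at rate at least $1/(4\sqrt D)$. Whatever the other coefficients are,
$$\{\xi_v:|M_v|\le\rho\}\ \text{ has length at most }8\rho\sqrt D.\tag{2.10}$$

*Step 5: a bump of high degree.* Let $\xi\in\mathbb R^{2N}$ collect the coefficients of all levels up to $N$, and put $y_\xi=\sum\xi_ve_v$. The map $y\mapsto y_{\xi(y)}$ is linear interpolation and has norm one. For a small absolute constant $\epsilon\in(0,1)$, set
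$$\rho=\frac{\epsilon}{8C_0\sqrt N},\qquad r=\frac{Q\rho}{128},\qquad g(\xi)=\big(1-\|y_\xi\|/r\big)_+.$$
Note that $r\asymp Q^2/\sqrt L$.

Call an active level $D$ *flat* at $\xi$ if $|M_v(y_\xi)|\le\rho$ for at least $7D/8$ of its intervals. A level that is not flat contributes more than $\rho/8$ to (2.9). So at least $Q/2$ levels are flat wherever $g>0$. Write $g=\sum_\pi g_\pi$, where $g_\pi$ is the restriction of $g$ to the points whose set of flat levels is $\pi$. There are at most $2^Q$ terms, and each has $|\pi|\ge Q/2$.

For $v$ in an active level $D$, let $T_v$ be the operator of Step 3 with $d=N/D$, acting on the variable $\xi_v$. These operators commute. With $v$ and $S$ ranging within level $D$, define
$$H_D=\sum_{|S|<D/4}\ \prod_{v\in S}T_v\prod_{v\notin S}(1-T_v),\qquad G_0=\sum_\pi\prod_{D\in\pi}H_D\ g_\pi.$$
The $L^\infty$ operator norms of the terms of $H_D$ sum to at most $(1+2C_0)^D$. The operator $1-H_D$ is the corresponding sum over $|S|\ge D/4$.

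We claim that $G_0$ is uniformly close to $g$. Fix $D\in\pi$, and split $g_\pi$ according to the set $S'$ of level-$D$ intervals with $|M_v|\le\rho$. If $|S|\ge D/4$, then $|S\cap S'|\ge D/8$. Apply the $T_v$ with $v\in S\cap S'$ first. When the other levels are fixed, (2.10) confines these variables to a product of short sets. By (2.7), each of them contributes a factor
$$C_0\sqrt{N/D}\cdot8\rho\sqrt D=\epsilon.$$
There are at most $4^D$ pairs $(S,S')$, so
$$\|(1-H_D)g_\pi\|_\infty\le\{4(1+C_0)\epsilon^{1/8}\}^D.$$
Now use the identity
$$1-\prod_{D\in\pi}H_D=\sum_{D\in\pi}\Big(\prod_{D'\in\pi,\,D'<D}H_{D'}\Big)(1-H_D).$$
The active levels below $D$ have fewer than $D$ intervals in total, so the inner product has norm at most $(1+2C_0)^D$. Choose $\epsilon$ so that $4(1+C_0)(1+2C_0)\epsilon^{1/8}\le e^{-1}$. Then
$$\|G_0-g\|_\infty\le2^{Q+1}e^{-B}.\tag{2.11}$$

To restore continuity, put $\tau=r/8<1$ and
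$$G(\xi)=\int G_0\big(\sqrt{1-\tau^2}\,\xi+\tau u\big)\,\gamma(du).$$
The smoothed version of $g$ is $1/r$-Lipschitz on $E$. Its value at $0$ is at least $3/4$, because $\int\|y\|\,d\mu\le2$. The smoothed version of $G_0-g$ has Euclidean Lipschitz constant at most $2^{Q+1}e^{-B}/\tau$, and $|\xi(y)|_2\le6N\|y\|$.

Recall that $B\ge\sqrt L$, $2^Q\le L$ and $N\le16L$. For large $\Theta$ it follows that $G$ is $2/r$-Lipschitz on $E$, with $|G|\le2$ and $G(0)\ge1/2$.

*Step 6: the data cannot detect $G$.* Fix the $k$ observation times. Call an interval of level $B$ *light* if its interior contains at most $4k/B$ of them. At least three quarters of these intervals are light. Let $\mathcal L$ consist of the intervals of active levels that lie inside light intervals.

Expand $G_0$ into products of the $T_v$ and $1-T_v$ applied to some $g_\pi$. The supremum norms of these terms sum to at most $2^Q(1+2C_0)^{2N}$. In each term and each level $D\in\pi$, the factor $1-T_v$ occurs for at least $D/2$ indices $v\in\mathcal L$. By (2.8), every Hermite polynomial in the expansion of the term has total degree at least
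$$\sum_{D\in\pi}\frac D2\cdot\frac ND\ge\frac{QN}4$$
in the variables $\xi_{\mathcal L}$. The smoothing in Step 5 multiplies Hermite coefficients by numbers in $[0,1]$, so it preserves this property. In particular $\int G\,d\mu=0$.

Condition on all coefficients of $X$ outside $\mathcal L$. Up to a known shift,
$$Y=W\xi_{\mathcal L}+\sigma\varepsilon,\qquad W=(e_v(t_a))_{a\le k,\,v\in\mathcal L}.$$
Apart from zero rows, $W$ is block diagonal over the light intervals. Bounding each block by its Hilbert–Schmidt norm, we get
$$\frac{\|W\|_{\rm op}^2}{\sigma^2}\le\frac{4k}{\sigma^2B}\sum_{D\text{ active}}\frac1{4D}\le\frac{2k}{\sigma^2B^2}\le\frac2\Theta\le e^{-2Q}.$$
Rotations preserve total Hermite degree. By the singular value decomposition of $W$ and (2.1), conditional expectation given $Y$ therefore multiplies the $L^2$ norm of a function with all degrees at least $d$ by at most $e^{-Qd}$. Removing the extra conditioning can only reduce the norm. Thus, for large $\Theta$,
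$$\big\|\mathbb E_\mu[G\mid Y]\big\|_2\le2^Q(1+2C_0)^{2N}e^{-Q^2N/4}\le e^{-Q^2N/8}\le\frac1n.$$
So (2.6) holds with $r\asymp(\log\Theta)^2/\sqrt L$. ∎

The statistic in Theorem 1 takes both signs. The next result shows that this is necessary when $k$ is small.

**Theorem 3.** *Assume (A1) and (A2), and put $k_\sigma=\min(k,\sqrt k/\sigma)$. For every $n$, every design and every nonnegative delta estimator,*
$$\sup_{f\in\mathcal F}\mathbb E_f|f_n(0)-f(0)|\ge c\sqrt{\log(2k_\sigma)/k_\sigma}.$$

**Proof.** Choose a level $D\in[4k_\sigma,8k_\sigma)$ and fix the times. At least half of the intervals of this level have at most $2k/D$ times in their interiors. Under $\mu$, given $Y$ and all other coefficients, the coefficients of these intervals are independent and normal.

If $k_\sigma=k$, these intervals contain no times in their interiors, and the conditional variances equal one. Otherwise the conditional precisions are at most $1+k/(2\sigma^2D^2)\le2$. Now $\|X\|\le r$ forces $|\xi_v|\le4r\sqrt D$, and a normal law of given variance assigns the most mass to a symmetric interval when it is centered. For $r=c\sqrt{(\log D)/D}$ with $c$ small, we therefore have
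$$P_\mu(\|X\|\le r\mid Y)\le(1-2/D)^{D/2}\le\tfrac12.$$

Let $g(y)=(1-\|y\|/r)_+$, $\bar g=\int g\,d\mu$ and $b=\min(1,Kr)$. Then $f_1=1+b(g-\bar g)$ belongs to $\mathcal F$. Let $a$ be the mean of $f_n(0)$ under $f\equiv1$. If $a\ge1+b/8$, the bias under $f\equiv1$ is at least $b/8$. Otherwise, nonnegativity of $\delta$ gives
$$\mathbb E_{f_1}f_n(0)\le a(1-b\bar g+b/2),$$
whereas $f_1(0)=1-b\bar g+b$. The bias under $f_1$ is then at least $b/4$ in absolute value. ∎

**Remarks 1.** Since $0\in\mathcal C$, Theorems 1 and 2 identify (1.1) as the order of the minimax risk, both at $0$ and uniformly on $\mathcal C$. The bound $\|G\|_2^2\le1/n$ in Step 2 of Theorem 2 applies equally to complete curves. Hence the order $(\log n)^{-1/2}$ cannot be improved in the Wiener space setting of Prakasa Rao (2010) either.

Given the curve, the statistic in Theorem 1 has conditional mean $p\,d\mu'/d\mu$. This kernel is nonnegative, integrates to one and concentrates near $x$. The optimal procedure thus estimates an ordinary delta kernel without bias. Theorem 3 covers the alternative of reconstructing each curve and inserting it into a nonnegative kernel. For $\sigma=1$ and $k\le\log n/(\log\log n)^4$, that approach has error at least of order $k^{-1/4}\sqrt{\log k}$, while the minimax rate is $k^{-1/2}$.

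**Remarks 2.** The rate $k^{-1/2}$ also requires the times to vary between curves. Suppose that all curves share the same $k$ deterministic times. Choose a level $D\in[2k,4k)$, and let $g$ be the smaller of $\sqrt{\log D}$ and the maximum of $|\xi_v|$ over the intervals with no time in their interior. There are at least $D/2$ such intervals, so $\int g\,d\mu\ge c\sqrt{\log D}$. The function $G=1-g/\int g\,d\mu$ is independent of the data under $\mu$, and satisfies (2.6) with $r=\sqrt{(\log D)/D}$. Every estimator then has risk at least $c\sqrt{\log(2k)/k}$, even when $\sigma=0$.

Theorem 1 uses a chosen design with replicates. We do not claim its upper bound for independent uniform times, although Theorems 2 and 3 cover that design. Designs that adapt to earlier measurements lie outside (A2).
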